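# Gaussian Model Selection for Binary Data: A Sharp Threshold and the Limits of Second Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Banerjee, El Ghaoui and d'Aspremont proposed estimating the graph of a binary distribution by applying a Gaussian method to its covariance matrix. We determine how far this idea can be taken when individual couplings are small.

Consider Ising models on arbitrary graphs, with couplings at most $\beta$ and total coupling at most $1+\delta$ at each node. Suppose that the first two moments are known to entrywise accuracy $\epsilon$. For $\sqrt\beta\le\delta\le1$, the minimax entrywise error in the couplings, uniformly over the dimension, has order $\min\{\beta,\epsilon+\delta^3\}$ without external fields and $\min\{\beta,\epsilon+\delta^2\}$ with them. A Gaussian estimator attains both rates. For fixed $\delta<0$ and small enough $\beta$, the minimax error has order $\min\{\beta,\epsilon\}$.

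For zero-field models with comparable edge weights, the Gaussian estimator recovers the graph from $O(\beta^{-2}\log p)$ samples up to $\delta$ of order $\beta^{1/3}$, which is beyond the onset of long-range order. Past that order, no fixed accuracy in the moments determines the graph. We also show that the diagonal shift in the original log determinant estimator creates false edges, and that removing it gives a valid method for $\delta<0$.

## 1. Introduction

The graph of a Gaussian distribution can be read from its inverse covariance matrix. For a binary distribution this is false in general, and the exact likelihood is hard to compute. Banerjee et al. (2008) replaced the log partition function by the log determinant bound of Wainwright and Jordan (2006). The resulting problem is the Gaussian one, with $1/3$ added to the diagonal of the sample covariance. They controlled the probability of falsely joining two connected components, but did not show that the edges are correct. We ask when a Gaussian method finds the right binary model, and whether a different use of the covariance matrix could do better.

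Inverting the covariance matrix is known in physics as naive mean-field inversion (Kappen and Rodríguez, 1998). It is observed to work at high temperature and to break down at low temperature (Nguyen and Berg, 2012; Lokhov et al., 2018). Guarantees for graph recovery have relied on special graphs. Loh and Wainwright (2013) showed that the inverse covariance has the correct zeros on trees. Meng et al. (2023) proved consistency of the Lasso on tree-like graphs in the paramagnetic phase. On general graphs with equal couplings, Bento and Montanari (2009) showed that thresholding the correlations succeeds when the total coupling at each node is below about $1/2$.

With access to the raw samples, the graph can be learned efficiently at every fixed temperature (Bresler, 2015; Vuffray et al., 2016; Klivans and Meka, 2017). Less is known when only moments are available. Montanari (2015) and Bresler et al. (2014) proved that computing parameters from sufficient statistics can be intractable. Jayakumar et al. (2026) showed that a table of approximate moments suffices if its order grows with the total coupling and with the desired precision, and asked what lower orders can achieve.

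We answer this question for order two, up to constants, when individual couplings are small and the total coupling lies outside a critical window. The upper bound comes from an exact identity in which the error of Gaussian inversion is quadratic in the nonlinearity of the conditional means. It requires no girth, incoherence or correlation decay assumption. The lower bound shows that the same nonlinearity can imitate an edge in every second moment at once.

Section 2 sets up the problem and states the main results. Section 3 analyzes a Gaussian regression estimator, and Section 4 the log determinant estimator. Section 5 describes what second moments determine on each side of the threshold. All proofs are in the appendices.

## 2. Problem Formulation

### 2.1 Problem setup.

An Ising model is a distribution on $\{-1,1\}^p$ of the form
$$P(x)\propto\exp\big(\theta^Tx+\tfrac12x^TJx\big),$$
where $J$ is symmetric with zero diagonal. Its graph joins $i$ and $j$ when $J_{ij}\neq0$. We write $m$ for its mean and $\Sigma$ for its covariance.

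For a matrix $X$, let $\|X\|_\infty$ be the largest absolute entry and let $\|X\|_{\rm row}=\max_i\sum_j|X_{ij}|$. The *width* of the model is $\|J\|_{\rm row}$. For a random variable, $\|\cdot\|_q$ is the $L^q$ norm.

Let $\mathcal M_2(\gamma,\beta)$ be the set of models, in all dimensions, with
$$\|J\|_{\rm row}\le\gamma,\qquad\|J\|_\infty\le\beta,\qquad\|\theta\|_\infty\le1 .$$
Let $\mathcal M_3(\gamma,\beta)$ be the subset with $\theta=0$. The subscript $k\in\{2,3\}$ will be the exponent in our rates. Throughout, $\beta\le1$ and $\delta=\gamma-1$. The letters $c,C$ denote positive constants that may change from line to line and never depend on $p$.

A pair $(\hat m,S)$, with $S$ symmetric, is *$\epsilon$-accurate* if $\|\hat m-m\|_\infty\le\epsilon$ and $\|S-\Sigma\|_\infty\le\epsilon$. By Hoeffding's inequality, the mean and covariance of $n$ independent samples are $\epsilon$-accurate with probability at least $1-\alpha$, for
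$$\epsilon=C\sqrt{\log(p/\alpha)/n}.\tag{1}$$
For Gaussian data, a bound of this kind is all that is needed for model selection with $n$ of order $\log p$. We therefore study
$$\mathcal R_k(\gamma,\beta,\epsilon)=\inf_T\ \sup\ \|T(\hat m,S)-J\|_\infty .$$
The infimum is over all maps $T$. The supremum is over models in $\mathcal M_k(\gamma,\beta)$ and their $\epsilon$-accurate pairs.

### 2.2 The best possible error.

**Theorem 1.** *Let $k\in\{2,3\}$ and $\epsilon>0$.*

*(a) For each $\gamma<1$ there are $\beta_0(\gamma)>0$ and $C(\gamma)$ such that, for $\beta\le\beta_0(\gamma)$,*
$$\tfrac12\min\{\beta,\epsilon\}\le\mathcal R_k\le C(\gamma)\min\{\beta,\epsilon\}.$$

*(b) There are absolute constants $\beta_0,c,C$ such that, for $\beta\le\beta_0$ and $0<\delta\le1$,*
$$c\min\{\beta,\ \epsilon+\delta^k\}\le\mathcal R_k\le C\min\{\beta,\ \epsilon+\delta^k+\beta^{k/2}\}.$$
*The upper bound is attained by the Gaussian estimator of Section 3, clipped to $[-\beta,\beta]$.*

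An error that does not vanish with $\epsilon$ thus appears when the width passes one. For $\delta\ge\sqrt\beta$ the bounds in (b) match. In that range, no correction computed from approximate second moments improves the worst-case error of the Gaussian approximation by more than a constant factor.

### 2.3 The threshold for model selection.

Let $\mathcal S_k(\gamma,\beta)$ consist of the models in $\mathcal M_k(\gamma,\beta)$ whose nonzero couplings all have absolute value at least $\beta/4$. Their graphs have degree at most $4\gamma/\beta$.

**Theorem 2.** *There are absolute constants $\beta_0,c,C$ such that the following hold for $\beta\le\beta_0$.*

*(a) Suppose that $k=3$ and $\gamma\le1+c\beta^{1/3}$, or that $k=2$ and $\gamma\le1-C\beta^{1/2}$. Thresholding the Gaussian estimator at $\beta/8$ recovers the graph of every model in $\mathcal S_k(\gamma,\beta)$ from any $c\beta$-accurate input. In particular, it succeeds with probability $1-\alpha$ from $n\ge C\beta^{-2}\log(p/\alpha)$ samples.*

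*(b) Suppose that $\gamma\ge1+C\beta^{1/k}$. For every $\epsilon>0$ there are two models in $\mathcal S_k(\gamma,\beta)$ that have different graphs and share an $\epsilon$-accurate input.*

The critical width is therefore $1+\Theta(\beta^{1/3})$ without fields and $1+O(\beta^{1/2})$ with them. The sample size in (a) has the optimal order even among methods that see the raw data (Santhanam and Wainwright, 2012). A ferromagnet with coupling $\beta$ on a random regular graph orders at width $1+O(\beta)$, so the zero-field result includes models with long-range order.

## 3. A Gaussian Regression Estimator

### 3.1 Algorithm description.

Let $L=(1+\gamma)\cosh^2(1+\gamma)$.

1. For each $i$, let row $i$ of $\hat X$ be a minimizer of $a^TSa-2a_i$ over $\|a\|_1\le L$.
2. Form $\hat\Theta=\hat X+\hat X^T-\hat XS\hat X^T$.
3. Return $\hat J_{ij}=-\hat\Theta_{ij}$ for $i\ne j$.

When $S$ is a sample covariance, Step 1 consists of $p$ convex quadratic programs. It is a constrained form of the column-wise estimator of Liu and Luo (2015), a relative of the regressions of Meinshausen and Bühlmann (2006). Step 2 is the de-sparsifying step of Janková and van de Geer (2015). All of these were designed to estimate an inverse covariance matrix. If $S\succ0$ and the constraint is dropped, then $\hat\Theta=S^{-1}$.

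### 3.2 Interpretation as projection of the residuals.

Define
$$h_i=\theta_i+(Jx)_i,\qquad w_i=\operatorname{sech}^2h_i,\qquad D_i=\mathbb Ew_i,\qquad s_i=\frac{x_i-\tanh h_i}{D_i}.$$
The conditional mean of $x_i$ given the other variables is $\tanh h_i$, so $s_i$ is a normalized residual. Let $F=\operatorname{Cov}(s)$.

**Lemma 3.** *For every Ising model and all $i\ne j$, we have $F_{ij}=-c_{ij}J_{ij}$ with $c_{ij}>0$. For every $p\times p$ matrix $X$,*
$$F-(X+X^T-X\Sigma X^T)=\operatorname{Cov}(Xx-s).\tag{2}$$

The matrix $F$ has exactly the zero pattern that we want. Taking $X=\Sigma^{-1}$ in (2) gives a discrete Cramér–Rao inequality, $\Sigma^{-1}\preceq F$. The gap is a covariance matrix, so every entry is bounded by the largest diagonal entry. That entry is the *squared* error in approximating some $s_i$ by an affine function of $x$.

### 3.3 Error bound.

**Theorem 4.** *Consider a model in $\mathcal M_k(\gamma,\beta)$ and an $\epsilon$-accurate input. Put $V=\beta+\max_i\|h_i-\mathbb Eh_i\|_{2k}^2$. Then, for $i\neq j$,*
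$$|\hat J_{ij}-J_{ij}|\le C\big(\epsilon+V^k+V|J_{ij}|\big),$$
*where $C$ depends only on an upper bound for $\gamma$. The same bound, with $\epsilon=0$, holds for $-(\Sigma^{-1})_{ij}$ in place of $\hat J_{ij}$.*

To apply this result we need to control the local field at every node, on both sides of the phase transition.

**Lemma 5.** *If $\|J\|_{\rm row}\le\gamma\le2$ and $\|J\|_\infty\le\beta$, then for arbitrary $\theta$,*
$$\max_i\|h_i-\mathbb Eh_i\|_6^2\le Cv,\qquad v=\begin{cases}\delta+\sqrt\beta,&\delta\ge0,\\ \beta/(|\delta|+\sqrt\beta),&\delta\le0,\end{cases}$$
*with $C$ absolute. In particular, $V\le Cv$.*

The proof is in the spirit of the uses of Stein's method for mean-field models by Chatterjee and Dey (2010) and Deb and Mukherjee (2023).

Theorem 4 also covers some models at arbitrarily low temperature.

**Corollary 6.** *Fix any $\gamma$ and any $\theta_*>0$. For models in $\mathcal M_2(\gamma,\beta)$ with all $J_{ij}\ge0$ and all $\theta_i\ge\theta_*$,*
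$$\|\hat J-J\|_\infty\le C(\gamma,\theta_*)(\epsilon+\beta^2).$$

## 4. The Log Determinant Estimator

Consider the problem
$$\hat W_\rho=\arg\max\{\log\det W:\ W\succ0,\ W_{ii}=S_{ii}+\rho,\ |W_{ij}-S_{ij}|\le\lambda\ \text{ for }i\ne j\}.\tag{3}$$
With $\rho=1/3$ this is the binary estimator of Banerjee et al. (2008). With $\rho=0$ it is the dual of Gaussian maximum likelihood with an off-diagonal $\ell_1$ penalty.

**Theorem 7.** *For each $\gamma<1$ there is a constant $C$ with the following property. Consider a model in $\mathcal M_2(\gamma,\beta)$ and an $\epsilon$-accurate input, and suppose that $C(\epsilon+\beta^{3/2})\le\lambda\le1/C$. Then, for $i\neq j$,*
$$\big|(\hat W_0^{-1})_{ij}+J_{ij}\big|\le C\lambda .$$
*If in addition $\theta=0$, then*
$$\Big|(\hat W_{1/3}^{-1})_{ij}+\tfrac9{16}\big[J(I-J/4)^{-1}\big]_{ij}\Big|\le C\lambda .$$

The irrepresentability condition of Ravikumar et al. (2011) is not needed. For small $\beta$, take $\lambda$ to be a small multiple of $\beta$. After thresholding, the estimator with $\rho=0$ then recovers every graph in $\mathcal S_2(\gamma,\beta)$ from $O(\beta^{-2}\log p)$ samples.

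With $\rho=1/3$ and zero field, the target is proportional to $J+J^2/4+J^3/16+\cdots$. The entries of the added terms total at most $\beta\gamma/(4-\gamma)<\beta/3$. Thresholding therefore still works if all edges have weight at least $2\beta/3$ in absolute value.

It can fail otherwise. Take a clique on $\lfloor\gamma/\beta\rfloor$ nodes with coupling $\beta$, delete one edge, and add a disjoint edge of weight $\beta/4$. As $\beta\to0$, the series is asymptotic to $\beta\gamma/(4-\gamma)$ at the deleted edge and to $\beta/4$ at the added one. For $\gamma>4/5$ the false edge outranks the true one. This supports dropping the shift, a modification studied empirically by Viallon et al. (2010).

## 5. What Second Moments Determine

### 5.1 Stability below width one.

Below the threshold, the small bias of the Gaussian estimator can in principle be removed.

**Theorem 8.** *For each $\gamma<1$ there are $\beta_0>0$ and $C$ such that any two models of the same dimension in $\mathcal M_2(\gamma,\beta_0)$ satisfy*
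$$\|J-J'\|_\infty\le C\big(\|m-m'\|_\infty+\|\Sigma-\Sigma'\|_\infty\big).$$

### 5.2 A hidden edge above width one.

**Theorem 9.** *There are absolute constants $\beta_0,c$ with the following property. Let $k\in\{2,3\}$, $\beta\le\beta_0$, $\sqrt\beta\le\delta\le1$ and $0<t\le\min\{\beta/2,c\delta^k\}$. For every $\epsilon>0$ there are two models of the same dimension in $\mathcal M_k(1+\delta,\beta)$ such that*
$$\|m-m'\|_\infty\le\epsilon,\qquad\|\Sigma-\Sigma'\|_\infty\le\epsilon,\qquad J_{12}=0,\qquad t/2\le J'_{12}\le2t.$$
*Every other nonzero coupling of either model has absolute value at least $\beta/4$.*

The exponents arise as follows. At width $1+\delta$, a large block of spins can settle into one of two phases, with magnetization of order $\pm\sqrt\delta$. Attach a spin to three such blocks, with signs $a_1,a_2,a_3$. Its conditional mean contains the product $a_1a_2a_3$ with a coefficient of order $\delta^{3/2}$. Two spins of this kind can then acquire a correlation of order $\delta^3$ through an interaction among six block signs. We produce that interaction by making very small changes to very many couplings. In the presence of a field, two blocks per spin suffice, and the correlation has order $\delta^2$.

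The use of phases as binary variables is familiar from hardness reductions such as that of Sly (2010).

### 5.3 Scope of the results.

The lower bounds concern procedures that rely only on the entrywise accuracy of their input. The dimension in Theorem 9 grows as $\epsilon\to0$. Some restriction of this kind is necessary, because the exact sample moments are sufficient statistics.

Theorem 1 does not determine the error inside the window $|\delta|\lesssim\sqrt\beta$, and we have not optimized $\beta_0(\gamma)$ as $\gamma\uparrow1$. We make no computational claim for the estimator in Theorem 1(a). The penalized problem (3) is analyzed only for $\gamma<1$.

## Appendix A. Proof of the error bounds for Gaussian estimators

### A.1 Preliminaries.

A function $G$ on $\{-1,1\}^p$ is affine in $x_i$. Let $\partial_iG$ be its slope, which does not depend on $x_i$. Put $e_i=x_i-\tanh h_i$. Given the other variables, $x_i$ has mean $\tanh h_i$ and variance $w_i$. Hence
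$$\mathbb E[e_iG]=\mathbb E[w_i\,\partial_iG].\tag{4}$$

**Proof of Lemma 3:** By (4), $\mathbb Es=0$ and $\operatorname{Cov}(s,x)=I$. Expanding $\operatorname{Cov}(Xx-s)$ gives (2). For $i\ne j$, applying (4) to $G=e_j$ gives $F_{ij}=-c_{ij}J_{ij}$, where
$$c_{ij}=\frac1{D_iD_j}\,\mathbb E\Big[w_i\int_0^1\operatorname{sech}^2(h_j-2uJ_{ij}x_i)\,du\Big]>0.\tag{5}$$
∎

In the rest of this subsection, constants depend only on a bound for the $|h_i|$. The function $\operatorname{sech}^2$ is 1-Lipschitz. So the integral in (5) is $w_j+O(\beta)$, and $|\operatorname{Cov}(w_i,w_j)|\le V$. Also $D_i=1-m_i^2-\operatorname{Var}(\tanh h_i)$. Therefore
$$c_{ij}=1+O(V),\qquad (1-m_i^2)/D_i=1+O(V).\tag{6}$$

Let $b_i=\operatorname{artanh}m_i$, and define the Taylor remainder
$$r_i=\tanh h_i-\tanh b_i-(h_i-b_i)\operatorname{sech}^2b_i .$$
Since $\tanh b_i=\mathbb E\tanh h_i$, we have $|b_i-\mathbb Eh_i|\le C\,\mathbb E|h_i-\mathbb Eh_i|$. In general $|r_i|\le|h_i-b_i|^2$. If $\theta=0$, then $b_i=0$ and $|r_i|\le|h_i|^3$. In both cases,
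$$\|h_i-b_i\|_{2k}^2\le CV,\qquad\mathbb Er_i^2\le CV^k.\tag{7}$$

By the definition of $r_i$,
$$x_i-(1-m_i^2)(Jx)_i=e_i+r_i+\text{constant}.\tag{8}$$
Let
$$A=\operatorname{diag}(1/D_i)\big(I-\operatorname{diag}(1-m_i^2)J\big).$$
Then $(Ax-s)_i=r_i/D_i+\text{constant}$, and so
$$A+A^T-A\Sigma A^T=F-N,\qquad A\Sigma=I+R,\tag{9}$$
where
$$N_{ij}=\frac{\operatorname{Cov}(r_i,r_j)}{D_iD_j},\qquad R_{ij}=\frac{\operatorname{Cov}(r_i,x_j)}{D_i}.$$
In $\mathcal M_2(\gamma,\beta)$ we have $|h_i|\le1+\gamma$, which gives $\|A\|_{\rm row}\le L$.

### A.2 The regression estimator.

**Proof of Theorem 4:** For any vector $a$,
$$\operatorname{Var}(a^Tx-s_i)=a^T\Sigma a-2a_i+F_{ii}.$$
On the set $\|a\|_1\le L$, replacing $\Sigma$ by $S$ changes this quantity by at most $L^2\epsilon$. Row $i$ of $A$ lies in this set, and by (7) its value is at most $CV^k$.

Every diagonal entry of $\operatorname{Cov}(\hat Xx-s)$, with $\hat X$ held fixed, is therefore at most $CV^k+2L^2\epsilon$. By Cauchy–Schwarz, so is the absolute value of every other entry. Now (2) gives
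$$\|\hat\Theta-F\|_\infty\le CV^k+3L^2\epsilon,$$
and the claim follows from (6).

The rows of $\Sigma^{-1}$ minimize the same variances without constraint. Thus the argument also applies to $X=\Sigma^{-1}$, with $\epsilon=0$. ∎

**Proof of Lemma 5:** Let $x'$ be an independent copy of $x$, and put $u_i=(h_i-h_i')/2$. Then $|u_i|\le2$. Let $M=\max_j\|u_j\|_6$, attained at $j=i$. By Jensen's inequality, $\|h_j-\mathbb Eh_j\|_6\le2M$ for every $j$. Since $\beta\le2v$, we may assume that $M\ge\beta$.

Write
$$u_i=\tfrac12\sum_jJ_{ij}(\tanh h_j-\tanh h_j')+\tfrac12\sum_jJ_{ij}(e_j-e_j').$$
Multiply by $u_i^5$ and take expectations. For the first sum, use $|\tanh a-\tanh b|\le2\tanh(|a-b|/2)$ and Hölder's inequality. For the second, use (4) in each copy, together with
$$|\partial_j(u_i^5)|\le\tfrac52|J_{ij}|(|u_i|+\beta)^4 .$$
Since $\sum_jJ_{ij}^2\le\gamma\beta$, we obtain
$$M^6\le\gamma M^5\max_j\|\tanh u_j\|_6+\tfrac52\gamma\beta(M+\beta)^4.$$
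The last term is at most $80\beta M^4$.

There is $c_0\in(0,1/2]$ such that $\tanh^6u\le u^6-c_0u^8$ on $[-2,2]$. If $z=\|u_j\|_6$, then $\mathbb Eu_j^8\ge z^8$, and so
$$\|\tanh u_j\|_6\le z(1-c_0z^2)^{1/6}\le z-c_0z^3/6.$$
The right side is increasing on $[0,2]$, so we may replace $z$ by $M$. Substituting and dividing by $M^4$ yields
$$\tfrac16c_0\gamma M^4\le\delta M^2+80\beta .$$

If $\delta\ge0$, this gives $M^2\le C(\delta+\sqrt\beta)$. If $\delta<0$, it gives $M^2\le80\beta/|\delta|$, and also $M^2\le C\sqrt\beta$ when $\gamma\ge1/2$. In all cases $M^2\le Cv$. ∎

**Proof of Corollary 6:** By the theorem of Lee and Yang (1952), the partition function of a ferromagnet does not vanish when every field has positive real part. Thus $\Lambda(z)=\log\mathbb Ee^{z(Jx)_i}$ is analytic on the disc $|z|<z_0=\theta_*/\beta$. It satisfies $\Lambda(0)=0$ and $\operatorname{Re}\Lambda\le\gamma z_0$ there.

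Carathéodory's inequality bounds its $l$-th Taylor coefficient by $2\gamma z_0^{1-l}$. So the second and fourth cumulants of $h_i$ are $O(\beta)$ and $O(\beta^3)$, and $\mathbb E(h_i-\mathbb Eh_i)^4=O(\beta^2)$. Apply Theorem 4 with $k=2$. ∎

### A.3 The log determinant estimator.

**Proof of Theorem 7:** Constants may now depend on $\gamma<1$. Lemma 5 gives $V\le C\beta$.

The matrix $F$ has bounded row sums, so $\Sigma^{-1}\preceq F\preceq CI$. Replacing the diagonal of $\Sigma$ by that of $S+\rho I$ therefore gives a feasible point of (3).

*Step 1: an approximate inverse.* By (4) and (8),
$$\operatorname{Cov}(r_i,x_j)=\mathbb E[w_j\partial_jr_i]+\operatorname{Cov}(r_i,r_j)+(1-m_j^2)\sum_lJ_{jl}\operatorname{Cov}(r_i,x_l).$$
We have $|\partial_jr_i|\le\beta(|h_i-b_i|+2\beta)$. By (7), the first two terms are $O(\beta^{3/2})$. Taking the maximum over $j$ and using $\gamma<1$ gives $\|R\|_\infty\le C\beta^{3/2}$.

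Say that a matrix has *margin* $\sigma$ if each diagonal entry exceeds the absolute sum of the rest of its row by at least $\sigma$. The inverse of such a matrix has row norm at most $1/\sigma$. The matrix $A$ has margin $1-\gamma$. Hence $G=(I+\rho A)^{-1}$ satisfies $\|G\|_{\rm row}\le1/(1+\rho(1-\gamma))$.

Let $B=GA$. Then $B=A$ if $\rho=0$, and $B=3(I-G)$ if $\rho=1/3$. In both cases $B$ has margin $\sigma=(1-\gamma)/2$, and $\|B\|_{\rm row}\le L$. By (9),
$$B(S+\rho I)-I=GR+B(S-\Sigma).$$
By the assumption on $\lambda$, the entries of this matrix are at most $\sigma\lambda/2$ in absolute value. We may also assume that $\lambda L\le1$.

*Step 2: the solution has bounded row sums.* Write $W=\hat W_\rho=S+\rho I+\lambda Z$, with $Z_{ii}=0$ and $\|Z\|_\infty\le1$. Optimality gives $Z_{ij}=\operatorname{sign}(W^{-1})_{ij}$ at every nonzero off-diagonal entry of $W^{-1}$.

Let $\xi$ be column $i$ of $W^{-1}$, and let $a$ be row $i$ of $B$, viewed as a column. Then $(Z\xi)_i=\|\xi\|_1-\xi_i$, and every other entry of $Z\xi$ is at most $\|\xi\|_1$ in absolute value. So $a^TZ\xi\ge\sigma\|\xi\|_1-a_i\xi_i$, and
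$$a_i=a^TW\xi\ge(1-\lambda a_i)\xi_i+\tfrac12\sigma\lambda\|\xi\|_1 .$$
On the other hand,
$$0\le(\xi-a)^TW(\xi-a)=\xi_i-2a_i+a^TWa\le\xi_i-a_i+2L^2\lambda .$$
Combining these two bounds gives $\tfrac12\sigma\lambda\|\xi\|_1\le3L^2\lambda$. Thus $\|W^{-1}\|_{\rm row}\le6L^2/\sigma$.

Since $\|BW-I\|_\infty\le2L\lambda$ and $W^{-1}$ is symmetric, it follows that
$$\|B-W^{-1}\|_\infty=\|(BW-I)W^{-1}\|_\infty\le C\lambda .$$

*Step 3: the entries of $B$.* Let $i\ne j$. If $\rho=0$, then (6) gives $B_{ij}=-J_{ij}+O(\beta^2)$.

If $\rho=1/3$ and $\theta=0$, put $\Lambda=\operatorname{diag}(1+3D_i)$. Then $B=3I-9(\Lambda-J)^{-1}\operatorname{diag}(D_i)$, so
$$B_{ij}=-9D_j\sum_{l\ge1}\big[(\Lambda^{-1}J)^l\Lambda^{-1}\big]_{ij}.$$
Here $D_i=1-O(\beta)$. The absolute weights of the $J$-walks of length $l$ from $i$ to $j$ sum to at most $\beta\gamma^{l-1}$. Replacing every $D_i$ by one therefore changes the expression by at most $C\sum_ll\beta^2\gamma^{l-1}=O(\beta^2)$. The result is $-\frac9{16}[J(I-J/4)^{-1}]_{ij}$. ∎

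## Appendix B. Proof of stability below width one

Fix $\gamma<1$, and let constants depend on $\gamma$. Choose $q\ge2$ so that $\omega=e^{8/q}$ satisfies $\omega\gamma<1$. Write $\tilde x=x-m$ and
$$[G]_1=\sum_j\|\partial_jG\|_q,\qquad[G]_2=\sum_{j\ne l}\|\partial_j\partial_lG\|_q .$$
We need a variant of the covariance estimates of Föllmer (1982) and Künsch (1982), with $L^q$ norms in place of suprema.

**Lemma 10.** *If $\|J\|_{\rm row}\le\gamma$ and all $|h_i|\le4$, then for every function $G$,*
$$\sum_j|\operatorname{Cov}(G,x_j)|\le C[G]_1,\qquad\sum_{j\ne l}|\operatorname{Cov}(G,\tilde x_j\tilde x_l)|\le C([G]_1+[G]_2).$$

**Proof of Lemma 10:** Let $\mathcal LU=-\sum_ie_i\partial_iU$ be the generator of the Gibbs sampler. It is irreducible, so there is a function $U$ with $-\mathcal LU=G-\mathbb EG$. For $a>0$, the operator $(a-\mathcal L)^{-1}=\int_0^\infty e^{-at}e^{t\mathcal L}dt$ has norm at most $1/a$ on $L^q$.

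Let $T_j$ act on functions by flipping $x_j$. It has norm at most $\omega$ on $L^q$, and
$$\partial_j(fg)=f\,\partial_jg+(\partial_jf)\,T_jg.$$
Put $t_i=\tanh h_i$, so that $|\partial_jt_i|\le|J_{ij}|$ and $|\partial_l\partial_jt_i|\le|J_{ij}J_{il}|$. Differentiating the equation for $U$ gives
$$(1-\mathcal L)\partial_jU=\partial_jG+\sum_i(\partial_jt_i)\,T_j\partial_iU .$$
Differentiating again, for $l\ne j$, gives
$$(2-\mathcal L)\partial_l\partial_jU=\partial_l\partial_jG+\sum_i\big\{(\partial_lt_i)T_l\partial_i\partial_jU+(\partial_jt_i)T_j\partial_l\partial_iU+(\partial_l\partial_jt_i)T_lT_j\partial_iU\big\}.$$
Taking norms and summing over the indices,
$$[U]_1\le[G]_1+\omega\gamma[U]_1,\qquad2[U]_2\le[G]_2+2\omega\gamma[U]_2+[U]_1 .$$
Hence $[U]_1\le C[G]_1$ and $[U]_2\le C([G]_1+[G]_2)$.

By (4), $\operatorname{Cov}(G,G')=\sum_i\mathbb E[w_i\,\partial_iU\,\partial_iG']$ for every $G'$. Taking $G'=x_j$ proves the first claim. Taking $G'=\tilde x_j\tilde x_l$ gives
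$$\operatorname{Cov}(G,\tilde x_j\tilde x_l)=\operatorname{Cov}(w_j\partial_jU,x_l)+\operatorname{Cov}(w_l\partial_lU,x_j).$$
By the first claim, the sum of the absolute values is at most $C\sum_j[w_j\partial_jU]_1\le C([U]_1+[U]_2)$. ∎

**Proof of Theorem 8:** Put $H=J'-J$ and $\Delta=\|H\|_\infty+\|m'-m\|_\infty$. Write $\beta=\beta_0$ and $\zeta=\beta^{1/q}$.

Join the two models by interpolating $m$ and $J$ linearly. For fixed $J$, the map from fields to means is a diffeomorphism onto $(-1,1)^p$, so this defines a smooth path of models. Along the path, $|b_i|\le2$ and $|\theta_i-b_i|\le\gamma$, and hence $|h_i|\le4$. Thus Lemmas 5 and 10 and the estimates of Section A.1 apply throughout, with $V\le C\beta$.

Since $h_i-b_i$ is bounded, (7) gives $\|h_i-b_i\|_q\le C\zeta$. Therefore $[r_i]_1\le C\zeta$, and Lemma 10 gives
$$\|R\|_{\rm row}\le C\zeta.\tag{10}$$
For small $\beta$, it follows that $\Sigma^{-1}=(I+R)^{-1}A$ has bounded row norm.

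Let dots denote derivatives along the path. Put $g=\dot\theta+Hm$ and $Q=\frac12\tilde x^TH\tilde x$. For any function $\Phi$ of $x$ and the path parameter,
$$(\mathbb E\Phi)^{\displaystyle\cdot}=\mathbb E\dot\Phi+\operatorname{Cov}(\Phi,g^Tx+Q),\qquad\dot h_i=g_i+(H\tilde x)_i .$$
In particular, $\dot m=\Sigma g+\operatorname{Cov}(x,Q)$. Lemma 10 bounds the last term by $C\Delta$, so $\|g\|_\infty\le C\Delta$. Using Lemma 10 again, for every $G$,
$$|\operatorname{Cov}(G,g^Tx+Q)|\le C\Delta([G]_1+[G]_2),\qquad|\mathbb E[G\dot h_i]|\le C\Delta(\|G\|_q+[G]_1).\tag{11}$$

Now let $\Phi$ be a fixed smooth function of $(h_i,h_j,x_i,b_i,b_j,J_{ij})$. Its arguments lie in a bounded set. The mean value theorem and $\|J\|_{\rm row}\le1$ show that $[\Phi]_1$ and $[\Phi]_2$ are $O(1)$. So are $\|\Phi'\|_q$ and $[\Phi']_1$, for each first partial derivative $\Phi'$. By (11) and the chain rule, $\mathbb E\Phi$ has derivative $O(\Delta)$. It follows that $D_i$, $c_{ij}$, $\mathbb Er_i$ and the entries of $A$ all have derivative $O(\Delta)$.

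For $\Phi=r_ir_j$, all first and second partial derivatives are $O(|h_i-b_i|+|h_j-b_j|)$. Flipping two spins moves each local field by at most $4\beta$. The same norms are therefore $O(\zeta)$, and $\mathbb E[r_ir_j]$ has derivative $O(\zeta\Delta)$. With (6) and (7), we obtain, for $i\ne j$,
$$\dot N_{ij}=O(\zeta\Delta),\qquad\dot F_{ij}=-c_{ij}H_{ij}-\dot c_{ij}J_{ij}=-H_{ij}+O(\zeta\Delta).\tag{12}$$

Finally, subtract the first identity in (9) at the two endpoints:
$$(F-N)-(F'-N')=-(A-A')R^T-R'(A-A')^T-A'(\Sigma-\Sigma')A^T .$$
By (12), the off-diagonal entries on the left are $H_{ij}+O(\zeta\Delta)$. By (10), the entries on the right are $O(\zeta\Delta+\|\Sigma-\Sigma'\|_\infty)$. Hence
$$\|H\|_\infty\le C\zeta\Delta+C\|\Sigma-\Sigma'\|_\infty .$$
Choosing $\beta_0$ so that $C\zeta\le1/2$ completes the proof. ∎

## Appendix C. Proof of the lower bound

### C.1 Blocks with two phases.

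Let $\gamma=1+\delta$. For small $\beta$, we can choose $d$ such that $d-1$ is a prime congruent to $1$ modulo $4$ and $2\gamma/\beta\le d+3\le3\gamma/\beta$. Set
$$K=\gamma/(d+3)\in[\beta/3,\beta/2].$$
Then $(d-1)\tanh K\ge\gamma-3\beta\ge1+\delta/2$.

Let $\nu_+$ and $\nu_-$ be the plus and minus Gibbs measures on the $d$-regular tree, with coupling $K$ and zero field. They are tail-trivial Markov chains on the tree, and are exchanged by a global flip. Under $\nu_+$, each spin has mean $m_*=\tanh(dz/(d-1))$, where $z>0$ solves
$$z=(d-1)\operatorname{artanh}(\tanh K\tanh z).$$
This equation implies $z\ge(1+\delta/2)(z-z^3/3)$. Hence $z^2\ge\delta$, and
$$m_*\ge\sqrt\delta/2.\tag{13}$$

Lubotzky et al. (1988) construct a sequence $\Gamma_n$ of vertex-transitive $d$-regular graphs whose girth tends to infinity and whose edge expansion is bounded below. A *block* is the zero-field Ising model on $\Gamma_n$ with coupling $K$. Its *sign* $a$ is the sign of the sum of its spins.

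We use the following theorem of Montanari et al. (2012). Consider $d$-regular graphs that converge locally to the tree and have edge expansion bounded below, and suppose that $(d-1)\tanh K>1$. Then the Ising model conditioned on a positive sum converges locally in probability to $\nu_+$. For $\Gamma_n$, transitivity gives convergence at every vertex.

**Lemma 11.** *Take a fixed number of balls of fixed radius in $\Gamma_n$, with mutual distances tending to infinity. The joint law of $a$ and the spins in these balls converges. In the limit, $a$ is uniform and, given $a$, the balls are independent with the marginal law of $\nu_a$.*

**Proof of Lemma 11:** Condition on the spins outside an independent set of linear size. The spins in that set are then independent, with variances bounded below. Hence the total sum lies in any fixed interval with probability tending to zero.

Enlarge the balls to a fixed radius $r$. By the preceding observation, $a$ agrees with probability tending to one with a function of the spins outside the enlarged balls.

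Given those spins and the bounding spheres, the original balls are independent. The law of each is the tree Gibbs kernel applied to its sphere. By the cited theorem, the sphere has limiting law $\nu_a$ given $a$. By tail triviality and reverse martingale convergence, the expected total variation distance between this kernel and the marginal of $\nu_a$ tends to zero as $r\to\infty$. ∎

We will attach finitely many extra spins to blocks, at vertices called *terminals*. The terminals are chosen at mutual distances tending to infinity, and each is used for a single attachment.

The resulting model reweights independent blocks by a fixed positive function of the terminals and extra spins. By Lemma 11, it converges as $n\to\infty$ to a *limit model*. In the limit model, a terminal $\tau$ in a block of sign $a$ carries the weight $(1+m_*a\tau)/2$. It is the root of a tree with law $\nu_a$ conditioned on $\tau$. If a terminal is joined to a spin $y$ with coupling $K'$, summing over the terminal gives a factor proportional to
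$$\exp\big(ay\operatorname{artanh}(m_*\tanh K')\big).\tag{14}$$

### C.2 The two models.

**Proof of Theorem 9:**

*Step 1: two small distributions with equal moments.* Take $2k$ blocks, with signs $a=(a_1,\dots,a_k)$ and $a'=(a'_1,\dots,a'_k)$. Take two spins $y,y'$, which will be variables 1 and 2. Give each the field $\theta_0$, where $\theta_0=0$ if $k=3$ and $\theta_0=1/2$ if $k=2$.

Join $y$, with coupling $K$, to $\ell=\lfloor1/(6K)\rfloor$ terminals in each of the first $k$ blocks. Join $y'$ in the same way to the other $k$ blocks. By (13) and (14), in the limit model $y$ interacts with each $a_j$ with strength
$$u=\ell\operatorname{artanh}(m_*\tanh K)\in[c\sqrt\delta,\,1/6].$$

Let $\pi$ be the law of $(a,y)$ under which $a$ is uniform and
$$\mathbb E[y\mid a]=\tanh\Big(\theta_0+u\sum_ja_j\Big).$$
Under $\pi$, put $\tilde y=y-\mathbb Ey$, $g_j=\mathbb E[ya_j]$ and $g_*=\mathbb E[ya_1\cdots a_k]$.

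The coefficient $g_*$ is a $k$-th finite difference, so $g_*=u^k\tanh^{(k)}(\xi)$ for some $\xi$ with $|\xi-\theta_0|\le ku$. The third derivative of $\tanh$ has no zero on $[-1/2,1/2]$, and the second has none on $[1/6,5/6]$. Thus $|g_*|\ge c\delta^{k/2}$.

Define
$$f(a)=\sum_jg_ja_j+\frac{\operatorname{Var}y-\sum_jg_j^2}{g_*}\,a_1\cdots a_k .$$
Then $|f|\le C\delta^{-k/2}$, and
$$\mathbb Ef=\mathbb E\tilde y=0,\qquad\mathbb E[fa_j]=\mathbb E[\tilde ya_j],\qquad\mathbb E[fy]=\mathbb E[\tilde yy].\tag{15}$$
By the assumption on $t$, both
$$\pi_0=\pi(a,y)\,\pi(a',y')\,\big(1+tf(a)f(a')\big),\qquad\pi_1=\pi(a,y)\,\pi(a',y')\,\big(1+t\tilde y\tilde y'\big)$$
are strictly positive probability distributions. Call $(a,y,a',y')$ the *core*. Under either law, each half of the core has marginal $\pi$. By (15), the second moments between the halves also agree. Thus $\pi_0$ and $\pi_1$ have identical first and second moments.

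Up to constants, their logarithms are
$$\log\pi_0=\mathcal H+\Phi_0(a,a'),\qquad\log\pi_1=\mathcal H+\Phi_1(a,a')+J_*yy'+b_*(y+y'),$$
where
$$\mathcal H=\theta_0(y+y')+uy\sum_ja_j+uy'\sum_ja'_j$$
consists of the interactions already built. Expanding $\log(1+t\tilde y\tilde y')$ gives $J_*=t+O(t^2)$ and $b_*=O(t)$. When $k=3$, we have $b_*=0$, and $\Phi_0,\Phi_1$ are even functions.

*Step 2: producing $\Phi_0$ and $\Phi_1$ by small changes.* Index all $2k$ signs together, and expand each $\Phi_i$ in monomials $a_E=\prod_{j\in E}a_j$. Fix a small $\eta>0$, and consider a nonempty set $E$ of even size.

A *gadget* consists of a new spin $z$ and, for each $j\in E$, a link from $z$ to a new terminal in block $j$. A link has two middle spins. The first is joined to the terminal and to $z$ with couplings $K,K$. The second is joined to them with couplings $K,-K'$. Summing over the middle spins leaves the coupling
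$$\operatorname{artanh}(\tanh^2K)-\operatorname{artanh}(\tanh K\tanh K').$$
This vanishes at $K'=K$ and has nonzero derivative there.

By (14), for any sign $\sigma_j$ we can choose $K'=K+O(\eta)$ so that the link and its terminal contribute $\exp(\eta\sigma_ja_jz)$. Summing over $z$, the gadget adds $\log\cosh(\eta\sum_{j\in E}\sigma_ja_j)$ to the log weight of the core. We say that a gadget is *off* when $\eta$ is replaced by zero.

Sets of odd size occur only when $k=2$. For these, adjoin a constant $a_0=1$ to the monomial, and replace the corresponding link by a field $\eta\sigma_0$ on $z$.

A *batch* consists of one gadget for each pattern $\sigma$ with a prescribed product $\prod_{j\in E}\sigma_j$. Summing over these patterns cancels every nonconstant monomial except $a_E$. Its coefficient is
$$\pm2^{|E|-1}(\log\cosh)^{(|E|)}(0)\,\eta^{|E|}(1+o(1)),$$
with a sign that we can choose. The derivatives for $|E|=2,4,6$ are $1,-2,16$. So the coefficient is nonzero for small $\eta$, and tends to zero with $\eta$. With a suitable finite number of batches, we can therefore produce $\Phi_i$, up to a constant, with error $o(1)$ as $\eta\to0$.

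For $i\in\{0,1\}$, Model $i$ contains the blocks, the attachments of Step 1, and the gadgets for both $\Phi_0$ and $\Phi_1$. The gadgets for $\Phi_{1-i}$ are off. Model 1 also contains the coupling $J_*$ and the fields $b_*$.

The total coupling is at most $(d+2)K\le\gamma$ at a block vertex, at most $1/2+\beta$ at $y$ and $y'$, and at most $12\beta$ at a gadget spin. For small $\eta$, all fields are at most one in absolute value, and they vanish when $k=3$. Every nonzero coupling other than $J_*$ has absolute value in $[\beta/4,\beta]$, and $J_*\in[t/2,2t]$. Both models thus have the required form.

*Step 3: comparison of all moments.* Fix $\eta$. For each $n$, choose a spin or a pair of spins at which the raw first or second moments of the two models differ most. Pass to a subsequence that attains the limit superior of this difference.

After passing to a further subsequence, each chosen spin is either a fixed extra spin or lies in a fixed block. Within each block, we may assume that every distance among the chosen spins and the terminals is constant or tends to infinity. By Lemma 11, the chosen moments converge to those of the limit models. A chosen block vertex far from all terminals is represented by a spin in an additional tree with law $\nu_{a_j}$, where $a_j$ is the sign of its block.

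In limit Model $i$, the law of the core tends to $\pi_i$ as $\eta\to0$. Given the core, the gadgets are independent of one another and of the remaining attachments. Each gadget, with its terminals and trees, is within $O(\eta)$ in total variation of the same gadget switched off. The chosen spins involve at most two gadgets.

Consequently, up to an error $o(1)$ that is uniform in the chosen spins, we may draw the core from $\pi_i$ and regard all gadgets as off. The other spins can then be generated one at a time, by rules that do not depend on $i$:

- A terminal attached to $y$ or $y'$ is drawn given that spin and its block sign.
- A gadget terminal, or the root of an additional tree, is drawn given its block sign.
- The spin $z$ of a gadget is drawn uniformly and independently.
- A middle spin is drawn given its two neighbors.
- Any other tree spin is drawn given its parent and its block sign.

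In each case, the conditional mean of the new spin is an odd function of at most two earlier spins. Such a function is linear. By induction, all first and second moments are determined by those of the core. These agree under $\pi_0$ and $\pi_1$.

The largest difference between the moments of the two models therefore tends to zero when first $n\to\infty$ and then $\eta\to0$. The same holds for the covariances. Choosing $\eta$ small and then $n$ large completes the proof. ∎

## Appendix D. Proof of the main results

**Proof of Theorem 1:** If two models share an $\epsilon$-accurate input, every estimator has error at least $\|J-J'\|_\infty/2$ on one of them. The two-spin, zero-field models with couplings $0$ and $\min\{\beta,\epsilon\}$ share such an input. Thus $\mathcal R_k\ge\frac12\min\{\beta,\epsilon\}$ whenever $\beta\le\gamma$.

For the upper bound in (a), return the couplings of any model in the class for which the input is $\epsilon$-accurate. The error is at most $2\beta$, and by Theorem 8 it is at most $C\epsilon$.

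For the upper bound in (b), Lemma 5 gives $V\le Cv$ with $v=\delta+\sqrt\beta$. Since $\beta\le v^{k-1}$, Theorem 4 bounds the error by $C(\epsilon+v^k)$. Clipping does not increase the error, and makes it at most $2\beta$.

It remains to show that $\mathcal R_k\ge c\min\{\beta,\delta^k\}$. If $\delta\ge\sqrt\beta$, this follows from Theorem 9. Otherwise, apply Theorem 9 with $\delta^2<\beta$ in place of $\beta$, and with $t$ a small constant multiple of $\delta^k$. ∎

**Proof of Theorem 2:** In part (a), the assumptions make $v^k/\beta$ and $v$ smaller than any prescribed absolute constant, provided that $c$ and $\beta_0$ are small and $C$ is large. Theorem 4 and Lemma 5 then give $\|\hat J-J\|_\infty<\beta/8$, so thresholding recovers the graph. The sample size follows from (1).

In part (b), the classes increase with $\gamma$, so we may take $\delta=C\beta^{1/k}$. This lies in $[\sqrt\beta,1]$ for small $\beta$. For large $C$, Theorem 9 applies with $t=\beta/2$. Both of its models belong to $\mathcal S_k(\gamma,\beta)$, and exactly one contains the edge $\{1,2\}$. ∎
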